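# On the Exceptional Set for Superlinear Convergence in Lipschitz Generalized Equations with Values in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the generalized equation $y\in f(x)+g(x)+F(x)$ with $y\in\mathbb R^n$, where $(f+F)^{-1}$ has a Lipschitz selection, $g$ is merely Lipschitz, and the product of the two Lipschitz constants is at most $\theta<1$. We ask on how large a set of right-hand sides R-superlinear convergence must fail. For a divided-difference method with a moving anchor, the right-hand sides whose convergence factor per evaluation exceeds $\rho$ form a set of Hausdorff codimension at least $\rho^{2+o(1)}$ as $\rho\to0$. We prove that no method using local information about $g$ can guarantee a smaller exponent than 2. For $n=1$ we characterize the distributions of $y$ under which some method is almost surely R-superlinear on every such problem: they are those that vanish on all sets of dimension less than one. If $\theta<1/3$, the classical secant method is such a method.

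**Keywords:** Generalized equations, Divided difference, Regula falsi, Superlinear convergence, Lower bounds, Hausdorff dimension.

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, let $f,g:X\to Y$, and let $F:X\rightrightarrows Y$. Given $y\in Y$, we look for $x$ with

$$y\in f(x)+g(x)+F(x),\tag{1}$$

where $g$ is a nonsmooth term. For equations, Cătinaş [2] treated $f$ by Newton's method and $g$ by the secant method. Geoffroy and Piétrus [3] extended this to (1). Alam, Rashid and Alom [1] fixed one node of the divided difference at the starting point, which gives the Regula-falsi-type method

$$y\in f(x_k)+g(x_k)+(\nabla f(x_k)+[x_0,x_k;g])(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

Under a pseudo-Lipschitz condition they proved $\|x_{k+1}-\bar x\|\le\gamma\|x_k-\bar x\|\max\{\|x_k-\bar x\|,\|x_0-\bar x\|\}$.

This result has two limitations. First, although it is called superlinear, the estimate is linear. For $f(x)=x$, $g(x)=x^2$, $F=\{0\}$, $y=0$ and $x_0>0$, one finds $x_{k+1}/x_k\to x_0/(1+x_0)$. So the anchor $x_0$ has to move. Second, $g$ is meant to be differentiable only at $\bar x$, but its second order divided differences are assumed bounded. The first order ones are then Lipschitz, so $g$ is in fact of class $C^{1,1}$.

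We determine how much superlinear convergence is possible when $g$ is only Lipschitz. Throughout, $Y=\mathbb R^n$ and we assume the following.

**(H)** The set $V$ is a closed ball or all of $\mathbb R^n$. There is an $M$-Lipschitz map $S:V\to X$ with $S(z)\in(f+F)^{-1}(z)$. The map $g$ is $\ell$-Lipschitz on $S(V)$, and $M\ell\le\theta$ for a given $\theta\in(0,1)$.

A Lipschitz selection exists under Robinson's strong regularity [4]. This is in general stronger than the pseudo-Lipschitz property, but the two coincide for variational inequalities over polyhedra [5].

Let $\Pi$ be the projection onto $V$ and put $h=g\circ S\circ\Pi$. Then $h$ is $\theta$-Lipschitz, so

$$G(z):=z+h(z)=y\tag{3}$$

has a unique solution $\bar z(y)$. If $V$ has centre $z^*$ and radius $r^*$, then $\bar z(y)\in V$ whenever $|y-G(z^*)|\le(1-\theta)r^*$. In that case $\bar x=S(\bar z(y))$ solves (1), and $\|S(\Pi z)-\bar x\|\le M|z-\bar z(y)|$. An evaluation of $G$ costs one evaluation of $S$ and one of $g$. Conversely, (3) is the case $f=\mathrm{id}$, $F=\{0\}$ of (1). We therefore work with (3). If a method evaluates $G$ at $z_0,z_1,\dots$, its convergence factor is

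$$R(y)=\limsup_{k\to\infty}|z_k-\bar z(y)|^{1/k}.$$

*Superlinear* will always mean $R(y)=0$.

The usual route to superlinear convergence for nonsmooth problems is a structural assumption. Examples are semismoothness [6, 7], which Potra, Qi and Sun [8] applied to secant methods, and concavity [9]. Lower bounds for scalar root finding are known in the worst case [10] and on average over random smooth functions [11].

For a general Lipschitz map, Rademacher's theorem gives differentiability at $\bar z(y)$ for almost every $y$. Nothing more can be said along that route, since by Zahorski's theorem [12] a Lipschitz function can fail to be differentiable on any null subset of $\mathbb R$. We show that superlinear convergence is governed by a smaller class of sets. Call a subset of $\mathbb R^n$ *thin* if it is a countable union of sets of Hausdorff dimension less than $n$.

The positive results use the following method. Put $K=2\sqrt n/(1-\theta)$, and let $[z]_l$ be a nearest point to $z$ in the lattice $y+2^{-l}\mathbb Z^n$, with a fixed rule for ties. A point $w$ of this lattice is *admissible at level $l$* if $|G(w)-y|\le K2^{-l}$. To *repair* a point at level $l$ is to iterate $w\mapsto[w-G(w)+y]_l$ until it is admissible at that level.

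---

**Algorithm 1 (Divided differences with a moving anchor)**

- Step 1. Choose $z_0$ and repair it at level 0 to obtain $w$. Put $l:=0$ and $p:=1$.
- Step 2 (a *cycle*). Take the anchor $w_0:=w$, and form the matrix $B$ with columns $2^l(G(w_0+2^{-l}e_j)-G(w_0))$. For $i=1,\dots,p$ compute
$$w_i:=[\,w_{i-1}-B^{-1}(G(w_{i-1})-y)\,]_{l+ip}.$$
The cycle *fails*, and is interrupted, if $B$ is singular, if $\|B^{-1}\|>2/(1-\theta)$, or if some $w_i$ is not admissible at level $l+ip$.
- Step 3. After a success put $w:=w_p$. After a failure obtain $w$ by repairing $w_0$ at level $l+p^2$. Replace $l$ by $l+p^2$.
- Step 4. After a failure replace $p$ by $\max\{p-1,1\}$. If the last $p^2$ cycles all had parameter $p$ and succeeded, replace $p$ by $p+1$. Go to Step 2.

---

Under (H) we prove the following, with constants depending only on $n$ and $\theta$.

1. For Algorithm 1 and $0<\rho\le1/2$, the set $\{y:R(y)>\rho\}$ has dimension at most $n-c\rho^2/\log^{10}(1/\rho)$. Hence convergence is superlinear outside a thin set (Theorem 3.3). The secant method behaves in the same way when $n=1$ and $\theta<1/3$ (Theorem 3.4).
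2. For every method that uses local information and every small $\rho$, there is a problem for which this set has dimension at least $n-C\rho^2\log^4(1/\rho)$ (Theorem 3.2).
3. For $n=1$, the thin sets are exactly the sets on which one random problem denies superlinear convergence to every such method, almost surely at each point (Theorems 3.1 and 3.5).

Several ingredients are borrowed. Reusing a difference matrix goes back to Shamanskii and was studied by Brent [13]. The upper bounds rest on the quantitative differentiation theorems of Dorronsoro [14] and Jones [15], and on the John–Nirenberg argument [16]. Placing different slopes on nested open sets is Zahorski's device [12]. Related links between Lipschitz functions, martingales and dimension appear in [17, 18]. We know of no earlier dimension estimate or characterization of the above kind for iterative methods.

Section 2 defines the class of methods and gives two preliminary lemmas. Section 3 proves the lower bounds and then the upper bounds. Section 4 summarizes and lists what remains open.

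## 2 Notations and Preliminary Results

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\dim$ for Hausdorff dimension, and $\mathbb B(z,t)$ for the closed ball with centre $z$ and radius $t$. Dyadic cubes are half-open, and a cube of *level* $l$ has side $2^{-l}$. The letters $c,C$ denote positive constants depending only on $n$ and $\theta$.

Let $\mathcal G_\theta$ be the set of $\theta$-Lipschitz maps $h:\mathbb R^n\to\mathbb R^n$, with the topology of locally uniform convergence. For $h\in\mathcal G_\theta$,

$$(1-\theta)|z-z'|\le|G(z)-G(z')|\le2|z-z'|.\tag{4}$$

**Definition 2.1.** A *method* is a sequence of Borel maps $z_k:\mathcal G_\theta\times\mathbb R^n\to\mathbb R^n$, $k\ge0$, such that $z_k(\tilde h,y)=z_k(h,y)$ whenever $\tilde h=h$ in a neighbourhood of $\{z_j(h,y):j<k\}$.

A method may thus use values, derivatives where they exist, and divided differences computed from them, with unlimited memory and computation.

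**Definition 2.2.** For $z\in\mathbb R^n$ and $t>0$, put

$$\beta(z,t)^2=\min_L\,t^{-n-2}\int_{\mathbb B(z,t)}|G-L|^2,\qquad\beta_\infty(z,t)=\min_L\,t^{-1}\max_{\mathbb B(z,t)}|G-L|,$$

where $L$ ranges over the affine maps.

The next lemma is the standard local form of Dorronsoro's theorem [14]. For its last assertion see also Jones [15].

**Lemma 2.1.** *If $G:\mathbb R^n\to\mathbb R^n$ is 2-Lipschitz, then for every ball $\mathbb B(z^*,r)$,*

$$\int_0^r\int_{\mathbb B(z^*,r)}\beta(z,t)^2\,dz\,\frac{dt}t\le Cr^n.$$

*If $n=1$, the same holds with $\beta_\infty$ in place of $\beta$.*

The following counting lemma turns such an estimate into a bound on dimension.

**Lemma 2.2.** *Let $\eta_l:\mathbb R^n\to[0,\infty)$, $l\ge0$. Suppose that, for every dyadic cube $Q$ of level $l\ge0$, the function $\eta_l$ is $C2^l$-Lipschitz on $Q$ and $\sum_{j\ge l}\int_Q\eta_j^2\le C|Q|$. Put $N_\tau(L,y)=\#\{l\le L:\eta_l(y)>\tau\}$. Then, for $0<\tau,\varepsilon\le1/2$,*

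$$\dim\{y:\limsup_{L\to\infty}N_\tau(L,y)/L>\varepsilon\}\le n-c\varepsilon\tau^2.$$

*Proof.* It suffices to work in one cube $\Omega_0$ of level 0. Choose a positive integer $m\le C\log(1/\tau)$ such that $\eta_l$ oscillates by at most $\tau/2$ on each cube of level $l+m$. Let $\mathcal C$ consist, for all $l\ge0$, of the cubes of level $l+m$ in $\Omega_0$ on which $\eta_l>\tau/2$. For a dyadic cube $Q$ of level $l\ge0$,

$$\sum_{Q'\in\mathcal C,\ Q'\subseteq Q}|Q'|\le m|Q|+4\tau^{-2}\sum_{j\ge l}\int_Q\eta_j^2\le A|Q|,\qquad A=\lceil C\tau^{-2}\rceil.$$

For an integer $t\ge1$, let $\Omega_t$ be the set of points lying in at least $2At$ members of $\mathcal C$. It is the disjoint union of the members that are contained in exactly $2At$ members. Chebyshev's inequality in $\Omega_0$ and in each of these cubes gives $|\Omega_{t+1}|\le|\Omega_t|/2$. Hence $|\Omega_t|\le2^{-t}$.

If $N_\tau(L,y)>\varepsilon L$, the cube of level $L+m$ containing $y$ lies in $\Omega_{\lfloor\varepsilon L/(2A)\rfloor}$. There are at most $2\cdot2^{n(L+m)-\varepsilon L/(2A)}$ such cubes. For $s>n-\varepsilon/(2A)$, the $s$-th powers of their diameters have a finite sum over all $L$. So the points covered for infinitely many $L$ form a set of $s$-dimensional measure zero. $\square$

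## 3 Convergence Analysis

### 3.1 Linear Convergence

We construct problems on which every method is at best linear. We first take $n=1$ and build the solution map rather than the equation. Put $\vartheta=\theta/2$. If $\Psi-\mathrm{id}$ is $\vartheta$-Lipschitz, then $h=\Psi^{-1}-\mathrm{id}$ has Lipschitz constant at most $\vartheta/(1-\vartheta)\le\theta$, and $\bar z(y)=\Psi(y)$.

The next lemma underlies both lower bounds.

**Lemma 3.1.** *Let $\Psi$ be a random map of this kind. Fix $y$, compact intervals $J_1\supseteq J_2\supseteq\cdots$ containing $y$, and $\sigma$-fields $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$. Assume that:*

*(a) the restriction of $\Psi$ to the complement of the interior of $J_i$ is $\mathcal F_i$-measurable;*

*(b) there are random variables $p_i$ with $\mathbb P(z\in\Psi(J_{i+1})\mid\mathcal F_i)\le p_i$ for every $\mathcal F_i$-measurable $z$, and a constant $\alpha<1$ with $\limsup_i i^{-1}\sum_{j\le i}p_j<\alpha$ almost surely.*

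*Then, for every method, almost surely for all large $i$,*

$$|z_k-\bar z(y)|\ge\tfrac12\operatorname{dist}(y,\partial J_i)\quad\text{for all }k\le(1-\alpha)i.$$

*Proof.* Let $T_i$ be the first $k$ with $z_k\in\Psi(J_i)$, or $\infty$ if there is none. Let $h_i$ agree with $h$ outside $\Psi(J_i)$ and be affine on that interval. Then $h_i\in\mathcal G_\theta$, and $h_i$ is $\mathcal F_i$-measurable by (a). By Definition 2.1, the runs on $h$ and $h_i$ agree up to and including time $T_i$. Thus $T_i$ and $z_{T_i}$ are $\mathcal F_i$-measurable.

The event $\{T_{i+1}=T_i<\infty\}$ therefore belongs to $\mathcal F_{i+1}$. By (b), its conditional probability given $\mathcal F_i$ is at most $p_i$. The strong law for bounded martingale differences shows that the upper frequency of these events is less than $\alpha$.

Whenever the event does not occur and $T_i<\infty$, we have $T_{i+1}\ge T_i+1$. Hence $T_i>(1-\alpha)i$ for large $i$. For $k<T_i$ we have $z_k\notin\Psi(J_i)$, and the claim follows because all slopes of $\Psi$ are at least $1/2$. $\square$

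**Theorem 3.1.** *Let $n=1$, $\theta\in(0,1)$, and let $E\subset\mathbb R$ be thin. There is a random $h\in\mathcal G_\theta$ such that, for every method and every $y\in E$, almost surely $R(y)>0$.*

*Proof.* Write $E=\bigcup_{j\ge1}E_j$ with $\dim E_j<s_j<1$. For each $j,l\ge1$, cover $E_j$ by open intervals $I$ with $\sum|I|^{s_j}\le2^{-j-l}$, and place a mass $4|I|^{s_j}$ at the midpoint of each. The sum $\nu$ of all these masses is a finite measure. For $y\in E_j$,

$$\nu((y-r,y+r))>2r^{s_j}\quad\text{for arbitrarily small }r.\tag{5}$$

Put $\Lambda=2+4/\vartheta$. For $i\ge1$, let $U_i$ be the union of the bounded open intervals $I$ with $\nu(I)>\Lambda^i|I|$. These open sets decrease, and they contain $E$ by (5). Let $J=(u,v)$ be a component of $U_i$. Then

$$|J|\le2\Lambda^{-i}\nu(J),\qquad\nu((u,t))\le\Lambda^i(t-u),\qquad\nu((t,v))\le\Lambda^i(v-t)\qquad(u\le t\le v).\tag{6}$$

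For the first inequality, cover a compact part of $J$ by finitely many of the intervals $I$ with overlap at most two. The other two hold because $u,v\notin U_i$.

Define $\phi_J=0$ outside $J$, and

$$\phi_J(t)=\min\{|(u,t)\setminus U_{i+1}|,\ |(t,v)\setminus U_{i+1}|\}\qquad(t\in J).$$

This function is 1-Lipschitz and constant on each component $J'=(u',v')$ of $U_{i+1}$ in $J$. By (6),

$$|J'|\le|U_{i+1}\cap(u,v')|\le2\Lambda^{-i-1}\nu((u,v'))\le\tfrac2\Lambda(v'-u).$$

Hence $|(u,v')\setminus U_{i+1}|\ge(\Lambda/2-1)|J'|$. The same holds on the other side, so

$$\phi_J\ge2|J'|/\vartheta\quad\text{on }J'.\tag{7}$$

Take independent variables $\xi_J$, uniform on $[-1,1]$, for all components $J$ of all the $U_i$. Set

$$\Psi=\mathrm{id}+\vartheta\sum_J\xi_J\phi_J.$$

The series converges uniformly by (6). The derivative of $\phi_J$ vanishes almost everywhere outside $J\setminus U_{i+1}$, and these sets are pairwise disjoint. Hence $\Psi-\mathrm{id}$ is $\vartheta$-Lipschitz.

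Fix $y\in E_j$ and put $s=s_j$. Let $J_i$ be the closure of the component of $U_i$ containing $y$, and let $\mathcal F_i$ be generated by the $\xi_J$ with $J\not\subseteq J_i$. Condition (a) of Lemma 3.1 holds. Moreover, $\Psi(J_{i+1})$ is the translate of $J_{i+1}$ by $\vartheta\xi_{J_i}\phi_{J_i}(y)$ plus an $\mathcal F_i$-measurable amount. By (7), condition (b) holds with $p_i=1/4$ and $\alpha=1/2$.

For $r$ as in (5), let $i$ be the largest integer with $\Lambda^i\le r^{s-1}$. Then $(y-r,y+r)\subseteq J_i$ and $r>\Lambda^{-(i+1)/(1-s)}$. Lemma 3.1 with $k=\lfloor i/2\rfloor$ gives, almost surely,

$$|z_k-\bar z(y)|\ge\tfrac12\Lambda^{-(2k+2)/(1-s)}$$

for infinitely many $k$. Thus $R(y)\ge\Lambda^{-2/(1-s)}>0$. $\square$

The bound just obtained is exponentially small in the codimension $1-s$. To obtain the right dependence, we let the slope perform a random walk with small steps and reset it only rarely.

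**Theorem 3.2.** *Let $n\ge1$ and $\theta\in(0,1)$. There is $\rho_0>0$ such that, for $0<\rho\le\rho_0$ and every method, some $h\in\mathcal G_\theta$ satisfies*

$$\dim\{y:R(y)>\rho\}\ge n-C\rho^2\log^4(1/\rho).$$

*Proof.* First let $n=1$. For a large multiple $m$ of 4, put

$$a=\frac{\log^2m}{m},\qquad T=\Big\lfloor\frac{\vartheta^2}{16a^2\log m}\Big\rfloor.$$

We assume $m$ is so large that $a\le\vartheta/4$ and $T\ge\log m$.

Let $\mu$ be the law of $y=\sum_{j\ge1}d_jm^{-j}$ with independent digits. The digit $d_j$ is uniform on $\{m/4,\dots,3m/4-1\}$ if $T\mid j$, and uniform on $\{0,\dots,m-1\}$ otherwise. A *cell of order $j$* is a closed $m$-adic interval of length $m^{-j}$ with positive $\mu$-measure. Its measure is at most $m^{-j}2^{j/T}$. Hence

$$\mu(\mathbb B(y,r))\le C_mr^{1-\delta},\qquad\delta=\frac{\log2}{T\log m}\le\frac{C\log^4m}{m^2},\tag{8}$$

with a constant $C_m$ depending on $m$.

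Attach independent variables $\xi_J$, uniform on $[-1,1]$, to the cells. Starting from $\Psi_0=\mathrm{id}$, we construct maps $\Psi_j$ that are affine on the cells of order $j$. To obtain $\Psi_{j+1}$, modify $\Psi_j$ on each cell $J$ of order $j$, where its slope is $1+\sigma_J$, as follows.

- If $T\nmid j+1$ and $|\sigma_J|\le\vartheta/4$, add $a\xi_J\operatorname{dist}(\cdot,\mathbb R\setminus J)$. Call such a cell *active*.
- If $T\nmid j+1$ and $|\sigma_J|>\vartheta/4$, do nothing.
- If $T\mid j+1$, make the slope $1$ on the middle half of $J$ and $1+2\sigma_J$ on the outer quarters.

In each case the values at the endpoints of $J$ are kept. In the third case all cells of order $j+1$ in $J$ lie in the middle half. By induction, $|\sigma_J|\le\vartheta/2$ for every cell, and every slope of every $\Psi_j$ is within $\vartheta$ of 1. So $\Psi_j$ converges uniformly to a map $\Psi$ with $\Psi-\mathrm{id}$ being $\vartheta$-Lipschitz. At the endpoints of the cells of order $j$ we have $\Psi=\Psi_j$.

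Fix $y$ in the support of $\mu$. Let $J_i$ be its cell of order $i$, and let $\mathcal F_i$ be generated by the $\xi_J$ with $J\not\subseteq J_i$. Condition (a) of Lemma 3.1 holds.

Suppose that $J_i$ is active. The midpoint $t$ of $J_{i+1}$ has distance $m^{-i-1}w_i$ from $\partial J_i$, where $w_i=\min\{d_{i+1}+\frac12,\,m-d_{i+1}-\frac12\}$. If $z\in\Psi(J_{i+1})$, then

$$|z-\Psi_i(t)-a\xi_{J_i}m^{-i-1}w_i|\le m^{-i-1}.$$

We may therefore take $p_i=1/(aw_i)$ when $J_i$ is active, and $p_i=1$ otherwise. There are three contributions to the mean of the $p_i$.

- For a uniform digit, the expectation of $1/(aw_i)$ is at most $C\log m/(am)=C/\log m$. The strong law applies to these terms for $\mu$-almost every $y$.
- The indices with $T\mid i+1$ have frequency $1/T\le1/\log m$.
- In each block of $T$ orders, $\sigma_{J_i}$ starts at 0 and performs a symmetric random walk with steps at most $a$, stopped on leaving $[-\vartheta/4,\vartheta/4]$. By Kolmogorov's inequality it is stopped with probability at most $16Ta^2/\vartheta^2\le1/\log m$. Different blocks are independent.

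Hence, for $\mu$-almost every $y$, condition (b) holds with $\alpha=C/\log m$, which is at most $1/2$ for large $m$. The restricted digits give $\operatorname{dist}(y,\partial J_i)\ge m^{-i-T}$. Lemma 3.1 with $i=\lceil k/(1-\alpha)\rceil$ now gives, almost surely,

$$R(y)\ge m^{-1/(1-\alpha)}\ge m^{-1-2\alpha}\ge c/m.\tag{9}$$

For general $n$, use $h(z)=(h^1(z^1),0,\dots,0)$, where $h^1$ is the function just constructed. Replace $\mu$ by its product with Lebesgue measure on $[0,1]^{n-1}$. When $y^2,\dots,y^n$ are fixed, the first coordinates of the iterates form a method in dimension one. So (9) persists, and (8) holds with exponent $n-\delta$.

By Fubini's theorem, some $h$ satisfies (9) for $\mu$-almost every $y$. By the mass distribution principle [19], these $y$ form a set of dimension at least $n-\delta$. Finally, take for $m$ the largest multiple of 4 with $c/m>\rho$. $\square$

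### 3.2 Superlinear Convergence

Fix $h\in\mathcal G_\theta$ and put $D=4K/(1-\theta)$. For a dyadic cube $Q$ of level $l$ with centre $c_Q$, define

$$Q^*=\mathbb B(\bar z(c_Q),D2^{-l}),\qquad\beta_Q=\beta(\bar z(c_Q),D2^{-l}).$$

Let $L_Q$ be the minimizing affine map and $A_Q$ its linear part. Integration by parts shows that $A_Q$ is the average of $G'$ over $Q^*$ with weight proportional to $(D2^{-l})^2-|z-\bar z(c_Q)|^2$. Hence $\|A_Q-I\|\le\theta$.

By (4), $\bar z(Q)\subset Q^*$, and $Q'^*\subset Q^*$ for every child $Q'$ of $Q$. Comparing $L_Q$ and $L_{Q'}$ on $Q'^*$ gives

$$\|A_Q-A_{Q'}\|\le C(\beta_Q+\beta_{Q'}).\tag{10}$$

The set $W_Q=\{u\in2^{-l}\mathbb Z^n:Q+u\subset Q^*\}$ has at most $C$ elements. For $y\in Q$ define

$$\eta_l(y)=\beta_Q+2^l|(G-L_Q)(\bar z(y))|+2^l\sum_{u\in W_Q}|(G-L_Q)(y+u)|.\tag{11}$$

The next lemma explains why Algorithm 1 uses lattices through $y$. As $y$ varies, the lattice points move by translation, so a mean-square estimate controls the values of $G$ at them.

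**Lemma 3.2.** *The functions (11) satisfy the hypotheses of Lemma 2.2. If $n=1$, so do the functions defined by $\eta_l(y)=\beta_\infty(\bar z(c_Q),D2^{-l})$ for $y\in Q$.*

*Proof.* The Lipschitz condition follows from (4) and $\|A_Q-I\|\le\theta$.

If $Q$ has side $r$, then $\beta_Q\le C\beta(z,t)$ for all $(z,t)\in\bar z(Q)\times[2Dr,4Dr)$, because $Q^*\subset\mathbb B(z,t)$. These product sets are disjoint for distinct cubes, and $|\bar z(Q)|\ge2^{-n}|Q|$. Lemma 2.1 therefore gives

$$\sum_{Q'\subseteq Q}\beta_{Q'}^2|Q'|\le C|Q|.$$

The same argument applies to $\beta_\infty$ when $n=1$, which proves the second assertion.

For the first, substitute $z=\bar z(y)$ in the second term of (11), and $z=y+u$ in the terms of the sum. The Jacobian of $G$ is at most $2^n$, so $\int_Q\eta_l^2\le C\beta_Q^2|Q|$. $\square$

**Lemma 3.3.** *Consider a cycle of Algorithm 1 that starts at level $l$ with parameter $p$.*

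*(a) It uses $n+p$ evaluations if it succeeds, and at most $Cp^2$, including the repair, if it fails. All its evaluation points lie within $C2^{-l}$ of $\bar z(y)$.*

*(b) There is $c_0\in(0,1)$, depending only on $n$ and $\theta$, such that the cycle succeeds if the functions (11) satisfy $\eta_j(y)\le c_02^{-p}p^{-2}$ for $l\le j<l+p^2$.*

*Proof.* (a) A repair step with mesh $r$ maps $w$ to $w'=y-h(w)+\epsilon$, where $|\epsilon|\le\sqrt n\,r/2$. Since $G(w')-y=\epsilon+h(w')-h(w)$,

$$|G(w')-y|\le\theta|G(w)-y|+\sqrt n\,r.$$

After $i$ steps the residual is at most $\theta^i|G(w)-y|+Kr/2$. So every repair terminates, and the one in Step 3 takes at most $Cp^2$ steps. The remaining claims follow from (4) and the tests in Step 2.

(b) Put $\tau=c_02^{-p}p^{-2}$ and $\bar z=\bar z(y)$. Let $Q_j$ be the cube of level $j$ containing $y$, and put $A_j=A_{Q_j}$.

If $w$ is admissible at level $j$, then $|w-\bar z|\le K2^{-j}/(1-\theta)$. By the choice of $D$, the vector $w-y$ and its neighbours $w-y+2^{-j}e_i$ belong to $W_{Q_j}$. Thus (11) gives, for $l\le j<l+p^2$,

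$$|G(w)-y-A_j(w-\bar z)|\le\tau2^{-j},\qquad\|B-A_l\|\le\sqrt n\,\tau.$$

By (10), $\|B-A_j\|\le Cp^2\tau=Cc_02^{-p}$. Since $\|A_l-I\|\le\theta$, a small enough $c_0$ ensures $\|B^{-1}\|\le2/(1-\theta)$.

Now let $w=w_{i-1}$ be admissible at level $j=l+(i-1)p$. Then

$$|w-B^{-1}(G(w)-y)-\bar z|\le\|B^{-1}\|\big(\|B-A_j\|\,|w-\bar z|+\tau2^{-j}\big)\le Cc_02^{-j-p}.$$

For small $c_0$ this is at most $\frac12\sqrt n\,2^{-j-p}$. After rounding, $|w_i-\bar z|\le\sqrt n\,2^{-j-p}$, so $w_i$ is admissible at level $j+p$ by (4). Induction on $i$ completes the proof. $\square$

**Theorem 3.3.** *Let $n\ge1$, $\theta\in(0,1)$ and $h\in\mathcal G_\theta$. For every $y$ and every starting point, Algorithm 1 has $R(y)\le1-c$. For $0<\rho\le1/2$ it has $R(y)\le\rho$, from every starting point, for all $y$ outside a set of dimension at most*

$$n-c\rho^2/\log^{10}(1/\rho).$$

*In particular, it converges superlinearly for all $y$ outside a thin set.*

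*Proof.* Divide the run into *stages*, each ending with a failure or with an increase of $p$. A successful stage with parameter $p$ gains $p^4$ levels. Hence a cycle with parameter $p$ starts at a level $l\ge(p-1)^4$.

If the $k$-th evaluation belongs to a cycle that ends at level $L$, Lemma 3.3(a) therefore gives

$$|z_k-\bar z(y)|\le2^{-(1-o(1))L}.\tag{12}$$

It also gives $k\le CL+O(1)$, which proves the first assertion.

Fix an integer $P\ge2$. Put $\tau=c_02^{-P}P^{-2}$ and $N=N_\tau(L,y)$. Different cycles occupy disjoint ranges of levels. By Lemma 3.3(b), at most $N$ cycles with parameter at most $P$ fail up to level $L$. We count the evaluations in three groups.

*Stages with $p<P$.* At most $N$ of these fail. The others occur in runs of at most $P-1$ consecutive stages. Each maximal run begins at the start or after a failure with parameter at most $P$. So there are at most $P(N+1)$ stages in this group, and each costs at most $CP^3$ evaluations.

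*Successful cycles with $p\ge P$.* These cost $(n+p)/p^2\le1/P+n/P^2$ evaluations per level gained.

*Failed cycles with $p\ge P$.* Match each with the last preceding successful stage of parameter $p-1$. The matching is injective, because a failure lowers the parameter. The cost $Cp^2$ is at most $C/P^2$ times the $(p-1)^4$ levels gained in the matched stage. So this group costs at most $CL/P^2$.

Altogether,

$$k\le L/P+CL/P^2+CP^4(N+1)+O(1),$$

where the last term is the cost of Step 1.

If $\limsup N_\tau(L,y)/L\le P^{-6}$, it follows that $L\ge(P-C)k$ for large $k$. Then $R(y)\le2^{C-P}$ by (12). By Lemmas 2.2 and 3.2, the remaining $y$ form a set of dimension at most $n-c4^{-P}P^{-10}$, which does not depend on the starting point. Take $P=\lceil C+\log_2(1/\rho)\rceil$. The last assertion follows by taking $\rho=1/2,1/3,\dots$ $\square$

In dimension one, and for $\theta<1/3$, neither rounding nor safeguards are needed.

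**Theorem 3.4.** *Let $n=1$, $\theta<1/3$ and $h\in\mathcal G_\theta$. Consider the secant method*

$$z_{k+1}=z_k-\frac{G(z_k)-y}{[z_{k-1},z_k;G]},\qquad z_0\ne z_1,$$

*kept constant once it reaches the solution. For $0<\rho\le1/2$ it has $R(y)\le\rho$, from every starting pair, for all $y$ outside a set of dimension at most $1-c\rho^2/\log^4(1/\rho)$.*

*Proof.* We may assume that $e_k=z_k-\bar z(y)$ never vanishes. Put $s_k=[\bar z(y),z_k;G]$, $m_k=[z_{k-1},z_k;G]$ and $\pi_k=|e_{k+1}/e_k|$. Then

$$\pi_k=\frac{|m_k-s_k|}{m_k}\le\frac{2\theta}{1-\theta}<1,\qquad m_k-s_k=\frac{(s_k-s_{k-1})e_{k-1}}{e_k-e_{k-1}}.$$

Hence $\pi_k\le C|s_k-s_{k-1}|$ for $k\ge2$.

Define $l_k$ by $2^{-l_k-1}<|e_k|\le2^{-l_k}$, and consider only $k$ so large that $l_{k-1}\ge0$. The sequence $l_k$ is nondecreasing and takes each value at most $C$ times.

Use the second family $\eta_l$ of Lemma 3.2. For $2^{-l-1}\le|e|\le2^{-l}$, the slope $[\bar z(y),\bar z(y)+e;G]$ is within $C\eta_l(y)$ of the slope of the minimizing affine map. Consecutive ranges of $|e|$ share an endpoint, so

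$$\pi_k\le C\sum_{l_{k-1}\le l\le l_k}\eta_l(y).\tag{13}$$

Fix $P\ge2$, and call $k$ *slow* if $\pi_k>2^{-P}$ and $\pi_{k-1}\ge2^{-2P}$. For slow $k$ the sum in (13) has at most $2P+2$ terms. One of them therefore exceeds $\tau=c2^{-P}/P$. Each level occurs in at most $C$ of the sums. So at most $CN_\tau(L,y)$ of these indices up to $k$ are slow, where $L=l_{k+1}$.

Put $\gamma_i=\log_2(1/\pi_i)>0$. If $i$ is not slow, then $\min\{\gamma_i,P\}+\max\{\gamma_{i-1}-P,0\}\ge P$. Summing over $i\le k$ gives

$$L\ge P\big(k-CN_\tau(L,y)\big)-O(1).$$

If $\limsup N_\tau(L,y)/L\le P^{-2}$, we obtain $R(y)\le2^{C-P}$. By Lemma 2.2, the other $y$ form a set of dimension at most $1-c4^{-P}P^{-4}$. Choose $P$ as before. $\square$

Combining the two subsections gives the characterization.

**Theorem 3.5.** *Let $n=1$ and $\theta\in(0,1)$.*

*(a) A set $E\subset\mathbb R$ is thin if and only if there is a random $h\in\mathcal G_\theta$ such that, for every method and every $y\in E$, almost surely $R(y)>0$.*

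*(b) For a Borel probability measure $\mu$ on $\mathbb R$, the following are equivalent:*

- *(i) $\mu$ vanishes on every Borel set of dimension less than one;*
- *(ii) some method converges superlinearly for $\mu$-almost every $y$, for every $h\in\mathcal G_\theta$.*

*When (i) holds, Algorithm 1 is such a method, and so is the secant method if $\theta<1/3$.*

*Proof.* (a) One direction is Theorem 3.1. For the other, apply the hypothesis to Algorithm 1 with $z_0=y$. Then $E$ is covered by the Borel sets

$$E_j=\{y:\mathbb P(R(y)>1/j)>1/2\},\qquad j\ge2.$$

Let $1-\delta_j<1$ be the bound of Theorem 3.3 for $\rho=1/j$. Suppose that $\dim E_j>1-\delta_j$. Frostman's lemma [19] gives a probability measure on $E_j$ that vanishes on all sets of dimension at most $1-\delta_j$. By Fubini's theorem, for some $h$ this measure charges $\{y:R(y)>1/j\}$. That contradicts Theorem 3.3, so $E$ is thin.

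(b) Theorems 3.3 and 3.4 show that (i) implies (ii), and they give the last assertion. If (i) fails, choose a Borel set $E$ with $\dim E<1$ and $\mu(E)>0$. By Theorem 3.1 and Fubini's theorem, every method has $R(y)>0$ for $\mu$-almost every $y\in E$, for some $h$. So (ii) fails. $\square$

**Example 3.1.** Let $\mu$ be the law of a number in $[0,1]$ whose binary digits in positions $1,4,9,\dots$ are zero, the others being independent and fair. Then $\mu$ satisfies (i), but its support is a null set. By [12] there is a $\vartheta$-Lipschitz function $\phi$ that is differentiable at no point of this support. Put $h=(\mathrm{id}+\phi)^{-1}-\mathrm{id}$, with $\theta<1/3$.

For every $y$ in the support, $h$ fails to be differentiable at the solution. Nevertheless, for $\mu$-almost every $y$ the secant method converges superlinearly from every starting pair.

## 4 Concluding Remarks

Under (H), we have measured how far the superlinear convergence sought in [1] extends to a Lipschitz term $g$. Once the anchor is allowed to move, it holds outside a thin set of right-hand sides, with no differentiability assumption. In every finite dimension, the best codimension that a method can guarantee for the set where the factor exceeds $\rho$ is $\rho^{2+o(1)}$. For $n=1$, no smaller class than the thin sets will do.

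Three questions remain open. First, our bounds on the codimension differ by a power of $\log(1/\rho)$. Second, for $n\ge2$, Theorem 3.1 extends directly to thin sets of the form $E\times\mathbb R^{n-1}$, but we have not proved it for arbitrary thin sets. That would be a quantitative counterpart of the converse of Rademacher's theorem [20]. Third, our upper bounds use a Lipschitz selection and a finite-dimensional range, so they do not cover the general pseudo-Lipschitz setting of [1].
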